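# High Dimensional PCA with Contaminated Data: The Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $d$-dimensional signal subspace from $n$ noisy points in $\mathbb R^m$, where $m$ is at least of order $n$ and a fraction $\lambda<1/2$ of the points are outliers. Known guarantees either give up a fixed share of the signal or determine the error only up to a constant factor. We show that for strong signals of large rank, the least achievable unexpressed variance is, to leading order,
$$\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\cdot\frac{dm}{n}$$
for every $\lambda\le 0.162$, and we give an efficient algorithm that attains it. For larger $\lambda$ our upper and lower bounds differ by a factor below $1.59$. If the outliers are chosen without seeing the noise, the same algorithm attains the constant $1/(1-\lambda)$ for every $\lambda<1/2$. This is optimal even among estimators that are told which points are outliers.

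**Index Terms:** Principal component analysis, outliers, minimax constant, adaptive contamination.

## I. Introduction

Many data sets have at least as many variables as observations, and some of those observations are wrong. Both features damage Principal Component Analysis (PCA). High dimensionality lets sampling noise tilt the principal components, and outliers can tilt them further. The two effects interact, because an adversary who sees the sample can push in the direction in which the noise has already pushed.

Xu, Caramanis and Mannor [1] formalized this problem. Authentic samples have the form $Ax+g$, with a low dimensional signal $x$ and Gaussian noise $g$. A fraction $\lambda$ of the points are arbitrary. Their main theorem bounds from below the expressed variance (E.V.) of their HR-PCA algorithm, that is, the share of the signal captured by its output. The limiting bound is positive for all $\lambda<1/2$. However, it never exceeds $(1-2\lambda)/(1-\lambda)$, no matter how strong the signal is. We ask exactly how much of the signal must be lost.

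### The Main Result

We give an algorithm, Gram-Trimmed PCA (GT-PCA), whose expressed variance tends to one in the asymptotic regime of [1], for every $\lambda<1/2$. Our main contribution is the leading constant of its error. Suppose the signal is Gaussian, and that both $d$ and $\sigma_d(A)^2n/m$ tend to infinity, possibly very slowly. Then for $\lambda\le0.162$, GT-PCA achieves
$$\mathrm{E.V.}\ \ge\ 1-\Big(\frac{1+\sqrt\lambda}{1-\sqrt\lambda}+o(1)\Big)\frac{dm}{n\,\mathrm{trace}(AA^\top)},$$
and no estimator has a smaller constant. So one percent of malicious outliers raises the unavoidable loss by 22%, and ten percent nearly doubles it. Outliers that are independent of the noise cost only the samples they displace.

### Organization and Notation

Section II reviews earlier work. Section III gives the model, the algorithm and the theorems. Sections IV and V prove the upper and lower bounds. Two technical arguments are in the appendix.

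We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{(J)}$ for the sum of the $J$ largest singular values. The matrix with columns $a_i$ is $[a_i]$. If the $a_i$ are matrices, they are first flattened to vectors. Subscripts that are sets denote restrictions, and med is the lower median.

## II. Relation to Past Work

*A Fixed Share of the Signal.* HR-PCA [1] and its deterministic version [2] have guarantees that stay bounded away from one at fixed $\lambda$. For small $\lambda$ and sub-Gaussian data, later algorithms capture a $1-O(\lambda\log(1/\lambda))$ share of the optimal variance, for one component [3], [4] or several [5]. These results allow general covariances, but their loss does not shrink as the signal grows.

*Rates up to Constants.* Chen, Gao and Ren [6] found the minimax rate for bounded rank under Huber contamination, using matrix depth. Diakonikolas et al. [7] reach the optimal order efficiently for one Gaussian spike of bounded strength and small $\lambda$. The method of [8] tolerates an outlier fraction that decreases with the rank. The error bound of [9] scales with the total noise energy. For Gaussian means, rates near the breakdown point are now known up to constants [10], [11].

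*Sharp Constants.* Optimal constants are known for high dimensional heavy-tailed mean estimation without outliers [12], and for robust mean estimation with infinitely many samples [13]. Canonne et al. [14] separated adaptive from oblivious adversaries in mean *testing*. We know of no earlier sharp constant for high dimensional PCA with a constant fraction of arbitrary outliers.

*Borrowed Techniques.* Random removal and its martingale analysis come from [1]. Our whitening stage is the usual covariance filter [15]. Reducing PCA to mean estimation around a warm start appears in [7]. Filtering by the top eigenvector of a Gram matrix appears in [14], as does the observation that adaptive outliers can correlate with the sampling error. Appendix B uses the certifiable anti-concentration method of [16], [17]. We add a reduction and a filter that lose no constant factor, together with the matching attack.

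## III. GT-PCA: The Algorithm

### A. Problem Setup

- The authentic samples are $Ax_i+g_i$. The matrix $A\in\mathbb R^{m\times d}$ is unknown, $x_i\sim\mu$, and $g_i\sim\mathcal N(0,I_m)$, all independent.
- There are at most $\lambda n$ outliers, where $\lambda<1/2$. They may depend on $A$ and on the authentic samples, but not on the algorithm's random choices. We call them *oblivious* if the noise vectors are independent of the signals and outliers taken together.
- We observe all $n$ points $y_1,\dots,y_n$, without labels.

Put $\beta=1-2\lambda$. We assume $\mathbb E\,xx^\top=I_d$ and, for a known $L\ge1$,
$$\Pr(|v^\top x|\le 1/L)\le\beta/16,\qquad \mathrm{Var}(x^\top Bx)\le L\|B\|_F^2\tag{1}$$
for all unit vectors $v$ and all $d\times d$ matrices $B$. Every distribution allowed in [1] satisfies (1) for some $L$. The standard Gaussian satisfies it with $L=16/\beta$ in every dimension.

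An estimator outputs an orthogonal projector $P$ of rank $d$. Its loss is
$$\ell=\|(I-P)A\|_F^2=(1-\mathrm{E.V.})\,\mathrm{trace}(AA^\top).$$

*High Dimensional Setting.* We write $\tau=m/n$ and assume $\tau\ge1/L$. No upper bound on $\tau$ is needed.

### B. Key Idea and Main Algorithm

The algorithm first finds a rough subspace. It then expresses the remaining error as the mean of $m\times d$ matrices whose authentic deviations are almost orthonormal. It deletes points until all survivors have this geometry, and averages them.

Each loop maintains an index set $R$. To *remove by scores* $\omega_i$ is to delete one $i\in R$ with probability proportional to $\omega_i$. The parameters $\eta,\varepsilon,c_0,c_1,C_1,\dots,C_4$ are constants fixed in Section IV.

**Algorithm 1 (GT-PCA).**

1. *Split.* Choose a uniformly random set $I_0$ of $n_0=\lceil\eta n\rceil$ indices. Let $I_1$ be the rest.
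2. *Pilot.* Start from $R=I_0$. Let $H=\tau I+\frac1n\sum_{i\in R}y_iy_i^\top$. Let $V$ hold its top $d+1$ eigenvectors, scaled so that $V^\top HV=I$. Search a fixed $c_0$-net of the unit sphere for a $u$ such that $v=Vu$ satisfies
$$\mathrm{rv}(v):=\operatorname{med}_{i\in I_0}(v^\top y_i)^2+\tau\|v\|^2\le c_1 .$$
If one exists, remove by scores $(v^\top y_i)^2$, update $H$ and $V$, and repeat. Otherwise let $V_0$ be the first $d$ columns of $V$, and $P_0$ the projector onto their span. If $d<\varepsilon^{-5}$ or $\tau\|V_0\|^2>\varepsilon^2$, output $P_0$ and stop.
3. *Whiten.* Reset $R=I_0$. Put $p_i=V_0^\top y_iy_i^\top V_0$, and let $\bar p$ be their mean over $R$. While some $B$ with $\|B\|_F=1$ has $\sum_{R}\langle B,p_i-\bar p\rangle^2>C_1\varepsilon^2nd$, remove by scores $(\langle B,p_i\rangle-\operatorname{med}_{j\in I_0}\langle B,p_j\rangle)^2$. Then clip the eigenvalues of $\bar p$ to $[1/C_2,C_2]$ to obtain $\hat H$. Set $W=V_0\hat H^{-1/2}$.
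4. *Lift.* Apply Algorithm 2 to $\psi_i=(I-P_0)y_iy_i^\top W/\sqrt{md}$, $i\in I_1$, obtaining $\hat\theta$.
5. *Correct.* Clip the singular values of $\sqrt{md}\,\hat\theta$ at $C_2\sqrt\tau$ to obtain $\hat E$. Output the projector onto the column space of $W(W^\top W)^{-1}+\hat E$.

For a symmetric matrix $M$, the routine $\mathrm{Trim}(M,J,b)$ works as follows. While $\|M_{RR}\|_{(J)}>b$, it removes by scores
$$\omega_i=\sum_{l\le J}|\nu_l|\,v_l(i)^2,$$
where $(\nu_l,v_l)$ are the $J$ eigenpairs of $M_{RR}$ with largest $|\nu_l|$.

**Algorithm 2 (Gram-trimmed mean).**

1. Set $R=I_1$, $\Psi=[\psi_i]$, $M=\Psi^\top\Psi-I$ and $J=\lceil1/\varepsilon\rceil$. Run $\mathrm{Trim}(M,J,C_3)$.
2. Let $M'=\sum_{l\le J}\nu_lv_lv_l^\top$ be the rank-$J$ truncation of $M_{RR}$. For $i\in R$ set
$$\hat\kappa_i=\tfrac12\operatorname{med}_{l\in R}\operatorname{med}_{j\in R}\,(M'_{ij}+M'_{il}-M'_{jl}).$$
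3. Set $\hat M=M_{RR}-\hat\kappa\mathbf 1^\top-\mathbf 1\hat\kappa^\top$. Run $\mathrm{Trim}(\hat M,1,C_4\sqrt\varepsilon)$.
4. Return the mean of $\psi_i$ over $R$.

#### Intuition on Why the Algorithm Works

After trimming, the $r$ surviving $\psi_i$ are nearly the vertices of a regular simplex. Suppose $s$ of them are authentic. Their centroid is at distance $1/\sqrt s$ from the truth, and at distance $\sqrt{1/s-1/r}$ from the centroid of all survivors. An adversary who sees the noise can align these two displacements. With $r=n$ and $s=(1-\lambda)n$, the squared sum is $f(\lambda)/n$, where
$$f(\lambda)=\frac{1+\sqrt\lambda}{1-\sqrt\lambda}.$$
An oblivious adversary cannot align them.

The adversary may also sacrifice outliers to get authentic points deleted. To account for this, define
$$U(\lambda)=\max_{0\le q\le\lambda}\frac{(1-2q)f(q)}{1-2\lambda},\qquad
F(\lambda)=\begin{cases}f(\lambda),&\lambda\le1/4,\\[2pt] \dfrac{2(1-\lambda)}{1-2\lambda},&\lambda>1/4.\end{cases}$$
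With $y=\sqrt q$, the derivative of $(1-2q)f(q)$ has the sign of $2y^3-2y^2-2y+1$. This cubic decreases on $[0,1]$ and vanishes at $q=\lambda_0=0.1624\ldots$. Hence $U=F=f$ on $[0,\lambda_0]$. Beyond $\lambda_0$ we have $U(\lambda)=1.5867\ldots/(1-2\lambda)<1.59\,F(\lambda)$.

**Theorem 1 (Finite Sample Performance).** *For every $\lambda<1/2$, $L\ge1$ and $\delta>0$ there are parameters for GT-PCA and a constant $K=K(\lambda,L,\delta)$ such that the following hold with probability at least $1-Kd^2e^{-n/(Kd^2)}$.*

*(a) For every $A$, $\ \ell\le Kd\tau$.*

*(b) If $\sigma_d(A)^2\ge K\tau$, then $\ \ell\le\big(U(\lambda)+\delta+K/d\big)\,d\tau$.*

*(c) If $\sigma_d(A)^2\ge K\tau$ and the outliers are oblivious, then $\ \ell\le\big(\frac1{1-\lambda}+\delta+K/d\big)\,d\tau$.*

**Theorem 2 (Lower Bound).** *Fix $d\ge1$, $\lambda\in(0,1/2)$, $\delta>0$, and any $\mu$ with $\mathbb E\,xx^\top=I$. Let $n\to\infty$ with $\tau$ bounded below, and let $\sigma_n^2/\tau\to\infty$. For every estimator there are matrices $A$ with singular values in $[\sigma_n,2\sigma_n]$, and an adversary supplying $\lfloor\lambda n\rfloor$ outliers, such that*
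$$\liminf_n\ \Pr\big(\ell\ge(F(\lambda)-\delta)\,d\tau\big)>0 .$$
*If all outliers equal zero, the same holds with $1/(1-\lambda)$ in place of $F(\lambda)$.*

Since $K$ does not depend on $d$, the two theorems together give the following.

**Theorem 3 (Asymptotic Performance).** *Take Gaussian signals and the scaling of Theorem 2. Let $\rho_d(\lambda)$ be the infimum of all $\rho$ for which some estimator has $\ell\le\rho\,d\tau$ with probability tending to one, uniformly over adversaries and over $A$ with $\sigma_d(A)\ge\sigma_n$. Then*
$$\lim_{d\to\infty}\rho_d(\lambda)=\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\qquad(0<\lambda\le\lambda_0).$$
*For every $\lambda\in(0,1/2)$, all limit points lie in $[F(\lambda),U(\lambda)]$. For oblivious outliers the limit is $1/(1-\lambda)$.*

*Remark 1.* In the scaling of [1], $d$ is fixed, $\tau$ converges, and $\mathrm{trace}(AA^\top)\to\infty$. Part (a) then gives $\mathrm{E.V.}\to1$ for every $\lambda<1/2$. Part (a) also holds for $m<n$ with $\tau$ replaced by $1$. To see this, append independent noise coordinates to the data and delete them from the output subspace, which cannot increase the loss.

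*Remark 2.* We count real arithmetic operations, with eigendecomposition as a polynomial-time primitive. GT-PCA takes time $K^d\,\mathrm{poly}(n,m)$, which is polynomial for $d=O(\log n)$. For Gaussian signals, Appendix B gives a variant that is polynomial in $d$ as well.

The table shows the constants multiplying $dm/n$.

| $\lambda$ | 0.01 | 0.05 | 0.10 | 0.16 | 0.25 | 0.40 |
|---|---|---|---|---|---|---|
| Oblivious, exact | 1.01 | 1.05 | 1.11 | 1.19 | 1.33 | 1.67 |
| Arbitrary, lower bound $F$ | 1.22 | 1.58 | 1.92 | 2.33 | 3.00 | 6.00 |
| Arbitrary, upper bound $U$ | 1.22 | 1.58 | 1.92 | 2.33 | 3.17 | 7.93 |

## IV. Proof of the Main Result

The proof of Theorem 1 has three steps.

1. The authentic samples are regular, and their lifted noise is almost orthonormal.
2. Random removal deletes authentic points essentially no faster than outliers.
3. Given these facts, we track the error through each stage of the algorithm.

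Fix $\eta\le\beta/100$ so small that replacing $\lambda$ by $\lambda'=\lambda+10\eta$ raises $U(\lambda)$ and $1/(1-\lambda)$ by at most $\delta/2$. The letters $c,C$ denote positive constants that depend on $\lambda,L,\eta$, but **not on $\varepsilon$**. The numbered thresholds are constants of this kind, chosen as they arise. Then $\varepsilon$ is taken small, and finally $K$ large. We may assume $n\ge Kd^2$, since otherwise the theorem is vacuous.

### Step 1a

**Lemma 1.** *With probability at least $1-Cd^2e^{-cn/d^2}$, each $I_a$, $a\in\{0,1\}$, contains a set $S_a$ of authentic indices with the following properties. It is determined by the split and the signals, and $|S_a|\ge(1-\lambda-2\eta)|I_a|$. With $X=[x_i]_{S_a}$ and $G=[g_i]_{S_a}$,*
$$\big|\|x_i\|^2-d\big|\le C\sqrt d\ \ (i\in S_a),\quad \big\|[x_ix_i^\top-I]_{S_a}\big\|\le C\sqrt n,\quad\|X\|\le C\sqrt n,\quad \|G\|\le C\sqrt m.\tag2$$
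*Moreover,*
$$\sum_{i\in S'}x_ix_i^\top\succeq cnI\quad\text{for all }S'\subseteq S_0\text{ with }|S'|\ge\beta n_0/4.\tag3$$

*Proof.* By Hoeffding's inequality, each part has outlier fraction at most $\lambda+\eta$. Let $S_a$ consist of its authentic indices with $|\|x_i\|^2-d|\le\sqrt{2Ld/\eta}$. By (1) with $B=I$, each index fails this test with probability at most $\eta/2$. So at most $\eta|I_a|$ fail, except with probability $e^{-cn}$.

The matrix Chernoff bound [18] applies to independent positive semidefinite $D\times D$ matrices of norm at most $b$ whose expected sum has norm at most $a$. It says that their sum has norm at most $3a$, except with probability $De^{-a/b}$. Apply it to the outer products of the flattened $x_ix_i^\top-I$, set to zero off $S_a$, with $D=d^2$, $b=Cd^2$ and $a=Ln$. This gives the second bound in (2). Testing it against $vv^\top$ and using Cauchy–Schwarz gives the third. The fourth is the usual norm bound for a Gaussian matrix [19], since $n\le Lm$.

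Slabs have VC dimension $O(d)$. So by (1) and uniform convergence [19], except with probability $Ce^{-cn}$, each slab $|v^\top x|\le1/L$ contains at most $\beta n_0/8$ signals from $S_0$. This gives (3). ∎

### Step 1b

**Lemma 2.** *Fix signals $(x_i)_{i\in S}$, $|S|\le n$, that satisfy the first and third bounds in (2). Fix a projector $P$ of rank $d$, and let $Z=[(I-P)g_ix_i^\top/\sqrt{md}]_{i\in S}$. Let $\Pi$ project onto a fixed subspace of $\mathbb R^{m\times d}$ of dimension at most $n$. With probability at least $1-Ce^{-n/\sqrt d}$:*

*(i) $\|Z^\top Z-I\|\le Cd^{-1/5}$;*

*(ii) $\|\Pi Z_{S'}\|\le Cd^{-1/5}$ for some $S'\subseteq S$ with $|S\setminus S'|\le\eta n$.*

The proof is in Appendix A. We also use the bound
$$\big\|[a_ib_i^\top]\big\|\le\big\|[a_i]\big\|\max_i\|b_i\|,\tag4$$
which follows from $\sum_iw_ia_ib_i^\top=[a_i]\,\mathrm{diag}(w)\,[b_i]^\top$.

### Step 2

Fix a set $S$ of good indices, and write $S_R=S\cap R$. The *margin* of $R$ is $\Delta=|S_R|-|R\setminus S|$. The *share* of a removal step is its probability of deleting an element of $S$.

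At least $\Delta/2$ good indices lie weakly on each side of a median over $R$. So if $\Delta>0$, then for any reals $a_i$ and $a$,
$$\big(\operatorname{med}_{i\in R}a_i-a\big)^2\le\frac2\Delta\sum_{i\in S_R}(a_i-a)^2.\tag5$$

**Lemma 3.** *In any removal loop, with probability at least $1-e^{-cn}$, the following holds for all $j$. If the first $j$ steps each have share at most $p$, they delete at most $pj+\eta^2n$ elements of $S$. Hence they lower the margin by at most $(2p-1)j+2\eta^2n$.*

*Proof.* The number of good deletions minus the sum of the shares is a martingale. It has at most $n$ increments, each bounded by one. Apply the maximal form of Azuma's inequality. ∎

The constant $1/2$ in the next lemma is what keeps the final bound sharp.

**Lemma 4.** *The scores of $\mathrm{Trim}(M,J,b)$ sum to $\|M_{RR}\|_{(J)}$, and*
$$\sum_{i\in S_R}\omega_i\le\tfrac12\|M_{RR}\|_{(J)}+\|M_{S_RS_R}\|_{(J)},\qquad\sum_{i\in S_R}\omega_i\le\|M_{S_RR}\|_{(J)}.$$

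*Proof.* Write $M$ for $M_{RR}$, and let $Q=\sum_{l\le J}\mathrm{sign}(\nu_l)v_lv_l^\top$. Then $\omega_i=\sum_jQ_{ij}M_{ij}$. Also $\langle Q,N\rangle\le\|N\|_{(J)}$ for every matrix $N$, with equality at $N=M$. This gives the total and the second inequality.

Let $a$ and $a'$ be the sums of $Q_{ij}M_{ij}$ over $S_R^2$ and $(R\setminus S)^2$. Let $D$ be diagonal, with entries $1$ on $S_R$ and $-1$ elsewhere. The matrix $-DMD$ has the same singular values as $M$, so
$$2(a+a')=\langle Q,M\rangle-\langle Q,-DMD\rangle\ge0.$$
By symmetry, the score of $S_R$ minus the score of $R\setminus S$ equals $a-a'$. This is at most $2a\le2\|M_{S_RS_R}\|_{(J)}$. ∎

### Step 3a

From here on we work on the events of Lemmas 1–3, each of which is invoked a bounded number of times. Put $E=(I-P_0)A$, and let $P_A$ project onto the range of $A$.

**Lemma 5.** *We have $\|E\|\le C\sqrt\tau$. If $d\ge\varepsilon^{-5}$ and $\sigma_d(A)^2\ge K\tau$, the algorithm continues past the pilot. Whenever it continues, $T_0=V_0^\top A$ has singular values in $[c,C]$, and $\|P_0-P_A\|\le C\varepsilon$.*

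*Proof.* Let $\Sigma=AA^\top+\tau I$. By (2), (3) and the triangle inequality, every $v$ and every $S'$ as in (3) satisfy
$$c\,v^\top\Sigma v\le\frac1n\sum_{i\in S'}(v^\top y_i)^2+\tau\|v\|^2\le C\,v^\top\Sigma v.\tag6$$
The margin of $I_0$ with respect to $S_0$ is at least $(\beta-4\eta)n_0$. Taking for $S'$ the good indices below the median, and then those above it, gives
$$c\,v^\top\Sigma v\le\mathrm{rv}(v)\le C\,v^\top\Sigma v.$$

At a removal step, the total score is $n(1-\tau\|v\|^2)\ge n(1-c_1)$. The good score is at most $Cnc_1$. So for small $c_1$ the share is at most $1/2$. By Lemma 3, $|R\cap S_0|\ge\beta n_0/2$ throughout, and (6) gives $\Sigma\preceq CH$.

Hence $\Gamma=V^\top\Sigma V\preceq CI$. At termination $u^\top\Gamma u\ge c_1/C$ on the net, so $\Gamma\succeq cI$ if $c_0$ is small. Since $V$ has $d+1$ columns, some unit $u$ has $A^\top Vu=0$. Write $\nu_j(H)$ for the $j$th largest eigenvalue of $H$. For this $u$,
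$$c\le\tau\|Vu\|^2\le\tau/\nu_{d+1}(H).$$
Therefore $\|E\|^2\le C\nu_{d+1}(H)\le C\tau$.

The second claim follows from $\|V_0\|^{-2}=\nu_d(H)\ge c\,\sigma_d(A)^2$.

Suppose the algorithm continues. Then $T_0T_0^\top$ is within $\varepsilon^2$ of a principal block of $\Gamma$, which bounds the singular values of $T_0$. Thus $\sigma_d(A)\ge c/\|V_0\|\ge c\sqrt\tau/\varepsilon$. The two projectors have equal rank, so
$$\|P_0-P_A\|=\|(I-P_0)P_A\|\le\|E\|/\sigma_d(A)\le C\varepsilon.\qquad∎$$

Choose $C_2$ so that $\|E\|\le C_2\sqrt\tau$ and the eigenvalues of $T_0T_0^\top$ lie in $[1/C_2,C_2]$. In Steps 3b and 3c we assume that the algorithm continues. In particular, $d^{-1/5}\le\varepsilon$.

### Step 3b

**Lemma 6.** *Let $T=W^\top A$. Some orthogonal matrix $O$ satisfies $\|T-O\|_F\le C\varepsilon\sqrt d$. Also $\|W\|\le C\varepsilon/\sqrt\tau$.*

*Proof.* Put $h_i=V_0^\top g_i$. Then $\|[h_i]_{S_0}\|\le C\varepsilon\sqrt n$, so $\sum_{S_0}\|h_i\|^2\le C\varepsilon^2nd$. Thus $\|h_i\|\le C\varepsilon\sqrt d$ on a set $S_0'\subseteq S_0$ that omits at most $\eta n_0$ indices. We have
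$$p_i-T_0T_0^\top=T_0(x_ix_i^\top-I)T_0^\top+T_0x_ih_i^\top+h_ix_i^\top T_0^\top+h_ih_i^\top.$$
So (2) and (4) give $\|[p_i-T_0T_0^\top]_{S_0'}\|^2\le C\varepsilon^2nd$.

Together with (5), this bounds the score of $S_0'$ by $C\varepsilon^2nd$. The total score exceeds $C_1\varepsilon^2nd$, because the mean minimizes squared deviations. For large $C_1$ the share is at most $1/2$, so at least $cn$ indices of $S_0'$ survive.

At termination the mean of these survivors is within $C\varepsilon\sqrt d$, in Frobenius norm, of both $\bar p$ and $T_0T_0^\top$. Clipping is the projection onto a convex set containing $T_0T_0^\top$. Hence $\|\hat H-T_0T_0^\top\|_F\le C\varepsilon\sqrt d$, and so $\|TT^\top-I\|_F\le C\varepsilon\sqrt d$. Take $O$ from the polar decomposition of $T$. The bound on $W$ follows from $\tau\|V_0\|^2\le\varepsilon^2$. ∎

Define $\theta=EO^\top/\sqrt{md}$, $\phi_i=\psi_i-\theta$ and $\Phi=[\phi_i]$. By Lemma 5, $\|\theta\|_F^2\le C/n$.

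**Lemma 7.** *There is a set $S\subseteq I_1$ with $|S|\ge(1-\lambda-6\eta)n$ and*
$$\|\Phi_S^\top\Phi_S-I\|\le C\varepsilon.\tag7$$
*For oblivious outliers, $S$ can be chosen so that also*
$$\|\Phi_S^\top\Phi_D\|\le C\varepsilon(1+\|\Phi_D\|)\quad\text{for all }D\subseteq I_1\setminus S.\tag8$$

*Proof.* For $i\in S_1$, put
$$e_i=W^\top y_i-Ox_i=(T-O)x_i+W^\top g_i.$$
By (2) and Lemma 6, $\sum_{S_1}\|e_i\|^2\le C\varepsilon^2nd$. Let $S$ be the set where $\|e_i\|\le C\varepsilon\sqrt d$, with $C$ so large that at most $\eta n$ indices are lost. We have
$$\sqrt{md}\,\phi_i=(I-P_0)g_ix_i^\top O^\top+E(x_ix_i^\top-I)O^\top+(I-P_0)y_ie_i^\top.\tag9$$

Regard each term as a matrix with columns indexed by $S$.

- The second term has norm at most $C\|E\|\sqrt n\le C\sqrt m\le C\varepsilon\sqrt{md}$.
- The third has norm at most $C\varepsilon\sqrt{md}$, by (4) and $\|E\|\|X\|+\|G\|\le C\sqrt m$.
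- Replacing $P_0$ by $P_A$ changes the first by at most $C\varepsilon\sqrt{md}$, again by (4).

Now (7) follows from Lemma 2(i), applied to $S_1$ and the deterministic projector $P_A$.

For oblivious outliers, condition on the split, the signals, the outliers, the data and random choices used on $I_0$, and all the $P_0g_i$. These determine $S$, since $W^\top g_i=W^\top P_0g_i$. Condition also on the noise outside $S$. The vectors $(I-P_0)g_i$, $i\in S$, remain independent standard Gaussians on the range of $I-P_0$.

Apply Lemma 2(ii) with $P=P_0$ and the span of $\{\phi_jO:j\in I_1\setminus S\}$. By (9), $\|\Phi_{S'}^\top\Phi_D\|\le C\varepsilon\|\Phi_D\|$ for $D\subseteq I_1\setminus S$. By (7), the block between $S'$ and $S\setminus S'$ has norm at most $C\varepsilon$. Replacing $S$ by $S'$ gives (8). ∎

### Step 3c

**Lemma 8.** *Algorithm 2 returns $\hat\theta$ with*
$$n\|\hat\theta-\theta\|_F^2\le(1+C\sqrt\varepsilon)\,U(\lambda').$$
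*Under (8), $U(\lambda')$ may be replaced by $1/(1-\lambda')$.*

*Proof.* Write
$$M=N+\kappa\mathbf 1^\top+\mathbf 1\kappa^\top,\qquad N=\Phi^\top\Phi-I,\qquad\kappa_i=\langle\phi_i,\theta\rangle+\tfrac12\|\theta\|_F^2.$$
Every set $D$ satisfies $\sqrt n\|\kappa_D\|\le C(1+\|\Phi_D\|)$. The initial margin is at least $(\beta-12\eta)n$.

*First trim.* By (7), $\|M_{SS}\|_{(J)}\le C\varepsilon J+C\le C$. For large $C_3$, Lemma 4 bounds each share by $1/2+\eta$.

We always have $\|\Phi_R\|\le C+\|M_{RR}\|^{1/2}$. So under (8),
$$\|M_{S_RR}\|_{(J)}\le C(1+\|\Phi_R\|)\le C\big(1+\|M_{RR}\|_{(J)}^{1/2}\big),$$
and for large $C_3$ each share is at most $\eta$. In both cases the margin falls by at most $4\eta n$.

*Estimating $\kappa$.* After the first trim,
$$\|M'\|_*\le C,\qquad\|M_{RR}-M'\|\le C_3/J\le C\varepsilon,\qquad\|\Phi_R\|\le C.$$
Hence $\Xi=M'-\kappa_R\mathbf 1^\top-\mathbf 1\kappa_R^\top$ satisfies $\|\Xi\|_*\le C$ and $\|\Xi-N_{RR}\|\le C\varepsilon$.

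Put $D=S_R$ in general, and $D=R$ under (8). In both cases $\|N_{DS_R}\|\le C\varepsilon$. Therefore
$$\|\Xi_{DS_R}\|_F^2\le\|\Xi_{DS_R}\|\,\|\Xi\|_*\le C\varepsilon.$$
Now $M'_{ij}+M'_{il}-M'_{jl}=2\kappa_i+\Xi_{ij}+\Xi_{il}-\Xi_{jl}$. Applying (5) twice gives
$$\|(\hat\kappa-\kappa)_D\|^2\le\frac C{n^2}\sum_{i\in D}\ \sum_{j,l\in S_R}\big(\Xi_{ij}^2+\Xi_{il}^2+\Xi_{jl}^2\big)\le\frac{C\varepsilon}n.$$
It follows that
$$\|(\hat M-N)_{DD}\|\le C\sqrt\varepsilon,\qquad\|\hat M_{DS_R}\|\le C\sqrt\varepsilon.\tag{10}$$

*Second trim.* For large $C_4$, Lemma 4 and (10) again bound the shares by $1/2+\eta$, and by $\eta$ under (8). The final set $R$ therefore satisfies
$$\|\hat M_{RR}\|\le C\sqrt\varepsilon,\qquad\Delta\ge(\beta-20\eta)n=(1-2\lambda')n.$$

*The error.* Let $r=|R|$, $s=|S_R|$ and $q=1-s/r$. Since $\Delta=(1-2q)r$ and $r\le n$, we have $q\le\lambda'$.

The vector $a=\mathbf 1_R/r-\mathbf 1_{S_R}/s$ sums to zero, and $\|a\|^2=q/s$. So the terms involving $\hat\kappa$ cancel, and
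$$\|\Psi a\|^2=a^\top(I+\hat M)a\le(1+C\sqrt\varepsilon)\,q/s.$$
Also $\hat\theta-\theta=\Psi a+\Phi\mathbf 1_{S_R}/s$. By (7), the last term has squared norm at most $(1+C\varepsilon)/s$. Thus
$$\frac{\|\hat\theta-\theta\|_F^2}{1+C\sqrt\varepsilon}\le\frac{(1+\sqrt q)^2}{s}=\frac{(1-2q)f(q)}{\Delta}\le\frac{U(\lambda')}n.$$

Under (8), at most $4\eta n$ good indices were deleted, so $r\ge(1-\lambda')n$. Moreover, (10) and the stopping rule give $\|N_{RR}\|\le C\sqrt\varepsilon$. Hence
$$\|\hat\theta-\theta\|_F^2=\|\Phi\mathbf 1_R\|^2/r^2\le(1+C\sqrt\varepsilon)/r.\qquad∎$$

### Step 3d

*Proof of Theorem 1.* Suppose the algorithm stops at the pilot. Then Lemma 5 gives $\ell\le Cd\tau$. Under the hypothesis of (b) or (c), this happens only if $d<\varepsilon^{-5}$, and then $\ell\le K\tau$.

Otherwise let $\hat A=W(W^\top W)^{-1}+\hat E$. Since $W(W^\top W)^{-1}T=P_0A$, we have $A-\hat AT=E-\hat ET$. Clipping is the projection onto a convex set containing $EO^\top$. Therefore
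$$\sqrt\ell\le\|E-\hat ET\|_F\le\|EO^\top-\hat E\|_F+\|\hat E\|\,\|O-T\|_F\le\sqrt{md}\,\|\hat\theta-\theta\|_F+C\varepsilon\sqrt{d\tau}.$$
For small $\varepsilon$, Lemma 8 gives $\ell\le(U(\lambda)+\delta)d\tau$. For oblivious outliers it gives $\ell\le(\frac1{1-\lambda}+\delta)d\tau$. All three parts follow. ∎

## V. Proof of the Lower Bound

We construct one data set with many explanations. Each explanation follows the model exactly, and they are far apart.

### Step 1: Reduction to Regression

Put $\sigma=\sigma_n$ and $\alpha=\sqrt\tau/\sigma\to0$. Let
$$A=\begin{pmatrix}\sigma I_d\\B\end{pmatrix},$$
where $B$ has independent $\mathcal N(0,1/(\alpha n))$ entries. Then $\|B\|_F^2=O_P(\tau/\alpha)=o_P(\sigma^2)$. So the singular values of $A$ lie in $[\sigma,2\sigma]$ with probability tending to one.

Partition the estimate $P$ into matching blocks, and set $\hat B=\sigma P_{21}$. The lower block of $(I-P)A$ is $B-\hat B-P_{22}B$. Also
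$$\|P_{22}\|\le\mathrm{trace}\,P_{22}=d-\mathrm{trace}\,P_{11}\le(\sqrt\ell+\|B\|_F)^2/\sigma^2.$$
On the event $\ell\le F(\lambda)d\tau$, this gives $\|P_{22}B\|_F=O_P(\sqrt{\alpha\tau})$, and so
$$\|B-\hat B\|_F\le\sqrt\ell+o_P(\sqrt\tau).\tag{11}$$

Every point below, authentic or not, carries a signal $x_i$. Its first $d$ coordinates are $\sigma x_i$ plus fresh noise. We call its other coordinates its *response*. The points are presented in random order.

### Step 2: The Data and Their Explanations

Let $k=\lfloor\lambda n\rfloor$ and $t=n-k$. Set $h=k$ if $\lambda\le1/4$, and $h=\lfloor(n-2k)^2/(4k)\rfloor$ otherwise. Take three disjoint index sets:

- a core $\mathcal C$ of size $r=n-2k+2h$;
- a block $\mathcal D$ of size $k-h$;
- a set $\mathcal A$ of $d$ unobserved anchors, which will encode the prior.

On $\mathcal I=\mathcal C\cup\mathcal D$, draw independent signals from $\mu$. Give the anchors the signals $\sqrt{\alpha n}$ times the standard basis vectors. For every index, draw an independent $\xi_i\sim\mathcal N(0,I_{m-d})$. For $\mathcal J\subseteq\mathcal I$, define the least squares fit
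$$Q_{\mathcal J}=\sum_{\mathcal J\cup\mathcal A}x_ix_i^\top,\qquad b_{\mathcal J}(\xi)=\Big(\sum_{\mathcal J\cup\mathcal A}\xi_ix_i^\top\Big)Q_{\mathcal J}^{-1}.$$

*Reflection.* Let $\xi^+=\xi$. Let $\xi_i^-=\xi_i-2b_{\mathcal C}(\xi)x_i$ on $\mathcal C\cup\mathcal A$, and $\xi_i^-=-\xi_i$ on $\mathcal D$. Given the signals, this map is orthogonal, so $\xi^-$ is again a standard Gaussian array.

For $s=\pm$, define responses $\xi_i^s+\Theta^sx_i$, where $\Theta^s$ is the matrix that makes the anchor responses zero. Then $\Theta^-=\Theta^++2b_{\mathcal C}(\xi)$, so the two versions agree on the core. The data consist of the core and both versions of $\mathcal D$. This makes $r+2(k-h)=n$ points.

*Alignment.* Choose a sign $s$ and a uniformly random $h$-subset $\mathcal H\subseteq\mathcal C$, independently of the data. Put $S=\mathcal I\setminus\mathcal H$, so that $|S|=t$. With the fits computed from $\xi^s$, define
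$$B_{\mathcal H,s}=\Theta^s+b_S+(b_S-b_{\mathcal I})\Omega,\qquad\Omega=(Q_S^{-1}-Q_{\mathcal I}^{-1})^{-1/2}Q_S^{-1/2}.$$
The inverse exists with probability tending to one. If it does not, use $B_{\mathcal H,s}=\Theta^s$, for which the claim below is immediate.

We claim that version $s$ of $S$ is an exact authentic sample for $B_{\mathcal H,s}$. On $S\cup\mathcal A$, the response minus $B_{\mathcal H,s}x_i$ is
$$g_i=(\xi^s_i-b_Sx_i)-(b_S-b_{\mathcal I})\Omega x_i.$$
Condition on the signals and on $\mathcal H$. The residuals $\xi_i^s-b_Sx_i$ are independent of $(b_S,\xi^s_{\mathcal H})$, and hence of $b_S-b_{\mathcal I}$. The rows of $b_S-b_{\mathcal I}$ are independent centered Gaussians with covariance $Q_S^{-1}-Q_{\mathcal I}^{-1}$. So $-(b_S-b_{\mathcal I})\Omega$ has the same law as $b_S$, and the $g_i$ are independent standard Gaussians.

The anchor responses vanish, so $B_{\mathcal H,s}=-[g_i]_{\mathcal A}/\sqrt{\alpha n}$. This matrix has the required prior and is independent of $(x_i,g_i)_{i\in S}$, which proves the claim. The adversary draws the other $k$ points from their conditional law given $A$ and the authentic sample.

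### Step 3: The Explanations Are Far Apart

Let $B_0=\Theta^s+b_{\mathcal C}(\xi^s)$, which is the same for both signs. By the law of large numbers, $Q_{\mathcal J}/|\mathcal J|\to I$ for $\mathcal J=S,\mathcal C,\mathcal I$. Hence $\Omega-wI\to0$, where $w=\sqrt{(t+h)/h}$. The anchors contribute only $O_P(\sqrt{\alpha\tau})$ to each fit. So, up to $o_P(\sqrt\tau)$ in Frobenius norm,
$$B_{\mathcal H,s}-B_0=\sum_{i\in\mathcal I}a_i\,\xi_i^sx_i^\top,\qquad a=\Big(\frac{\mathbf 1_S}t-\frac{\mathbf 1_{\mathcal C}}r\Big)+w\Big(\frac{\mathbf 1_S}t-\frac{\mathbf 1_{\mathcal I}}{t+h}\Big).$$
The two brackets have squared norms $\frac1r-\frac1t+\frac{2h}{tr}$ and $\frac1{w^2t}$, and inner product $\frac h{tr}$. Substituting our choice of $h$,
$$n\|a\|^2=\frac{n(\sqrt h+\sqrt{t+h})^2}{tr}\longrightarrow F(\lambda).$$

Decompose $a$ orthogonally as $a^{\mathcal H}+a^0$, where
$$a^{\mathcal H}=-\frac{1+w}t\Big(\mathbf 1_{\mathcal H}-\frac hr\mathbf 1_{\mathcal C}\Big).$$
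The vector $a^0$ is constant on $\mathcal C$ and on $\mathcal D$, and does not depend on $\mathcal H$. To the same accuracy, reflection fixes the first component and negates the second. Thus
$$B_{\mathcal H,s}-B_0=\sum_i(a_i^{\mathcal H}+sa_i^0)\,\xi_ix_i^\top+o_P(\sqrt\tau).$$
The coefficients are $O(1/n)$ and independent of $(x,\xi)$. So the inner product of two such sums is $md$ times that of their coefficient vectors, up to $o_P(\tau)$. For independent $\mathcal H,\mathcal H'$ we have $|\mathcal H\cap\mathcal H'|=h^2/r+o_P(n)$, and hence $n\langle a^{\mathcal H},a^{\mathcal H'}\rangle\to0$.

Draw $p$ independent sets $\mathcal H$ and use both signs. Each of the $2p$ matrices $B_{\mathcal H,s}-B_0$ has squared norm $(F(\lambda)+o_P(1))d\tau$. Their average has squared norm at most $(F(\lambda)/p+o_P(1))d\tau$. So any $\hat B$ has squared distance at least
$$\big((1-1/p)F(\lambda)-o_P(1)\big)\,d\tau$$
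from one of the $2p$ explanations.

Fix $p>2F(\lambda)/\delta$. By (11), one of these experiments has $\ell\ge(F(\lambda)-\delta)d\tau$ with probability at least $1/(2p)-o(1)$. Averaging over the prior yields a deterministic $A$.

If all outliers are zero, reveal the authentic samples and their signals. The posterior of $B$ has independent Gaussian rows with covariance $Q_S^{-1}$. Take $p$ independent posterior draws. Their deviations from the posterior mean are asymptotically orthogonal, with squared norms $(1+o_P(1))dm/t$. The same argument then gives the constant $1/(1-\lambda)$. This proves Theorem 2. ∎

## VI. Concluding Remarks

For strong signals of large rank, we have determined the leading term of the variance that contaminated PCA must leave unexpressed. The answer is exact for arbitrary outliers up to $\lambda_0\approx0.162$, and for oblivious outliers up to $1/2$. The two adversaries lead to the same rate, but for $\lambda\le\lambda_0$ their constants differ by the factor $(1+\sqrt\lambda)^2$.

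We have not determined the constant for arbitrary outliers when $\lambda>\lambda_0$. We conjecture that it is $F(\lambda)$. The exact constant at small fixed rank is also open. Finally, GT-PCA needs $\lambda$, $L$ and the noise level as inputs, and we have not optimized $K$.

## Appendix: The Details from Sections III and IV

### A. Proof of Lemma 2

We use two standard facts [19], each valid with probability at least $1-2e^{-u}$.

- (Hanson–Wright.) A standard Gaussian vector $\gamma$ satisfies $|\gamma^\top N\gamma-\mathrm{trace}\,N|\le C(\|N\|_F\sqrt u+\|N\|u)$.
- A centered Gaussian vector with covariance $\Lambda$ has norm at most $\sqrt{\mathrm{trace}\,\Lambda}+C\sqrt{u\|\Lambda\|}$.

Let $\rho=d^{-1/2}$. Call a vector in the unit ball *flat* if its entries are at most $(\rho n)^{-1/2}$ in absolute value. Call it *sparse* if it has at most $\rho n$ nonzero entries. Every unit vector is the sum of a flat vector and a sparse one.

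The flat vectors form a symmetric convex body, which has a $1/4$-net of size at most $9^n$ in its own norm. The sparse vectors have $1/4$-nets, one for each support, of total size $\exp(C\rho n\log(e/\rho))$. Passing to these nets costs at most a factor of two for a bilinear form or a seminorm.

(i) The matrix $\mathbb EZ^\top Z$ is diagonal, with entries $(m-d)\|x_i\|^2/(md)$. These are within $C\rho$ of $1$.

For fixed $a,b$, the form $a^\top Z^\top Zb$ is $1/m$ times a sum of $m-d$ independent Gaussian quadratic forms. Each has matrix $N_{ij}=a_ib_jx_i^\top x_j/d$. So for $u\le Cn$ its deviation is at most $C\|N\|_F\sqrt{u/n}$.

We always have $\|N\|_F\le C$. If $a$ is flat, then
$$\|N\|_F^2\le\frac1{\rho n}\sum_jb_j^2\,\frac{\|X^\top x_j\|^2}{d^2}\le\frac C{\rho d}=C\rho,$$
and the same holds if $b$ is flat. Take $u=Cn$ when either vector is flat, and $u=C\rho n\log(e/\rho)$ when both are sparse. A union bound gives deviation at most $C\sqrt{\rho\log(e/\rho)}\le Cd^{-1/5}$.

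(ii) Summing over an orthonormal basis of the subspace gives
$$\sum_i\mathbb E\|\Pi Z_i\|^2\le n\|X\|^2/(md)\le Cn/d.$$
So $\mathbb E\|\Pi Z_i\|^2\le C/d$ on a set $S'$ that omits at most $\eta n$ indices.

Let $a$ lie in the unit ball and be supported on $S'$. The covariance of $\Pi Za$ has trace at most $C/d$, and norm at most $\|\sum_ia_i^2x_ix_i^\top\|/(md)$. This norm is at most $C/m$ in general, and at most $C\rho/m$ for flat $a$. The same nets and values of $u$ finish the proof. ∎

### B. Polynomial Dependence on the Rank

**Proposition 1.** *For Gaussian signals, the net search in the pilot can be replaced by a semidefinite program of size $n^K$. Theorem 1 then holds with failure probability at most $Kd^K/\sqrt n$.*

*Proof.* Lemma 5 needs the search to produce one of two outcomes, as long as $\Gamma\preceq CI$. The first is the conclusion $\Gamma\succeq cI$. The second is a matrix $Q\succeq0$ of trace one with $\langle Q,\Gamma\rangle$ below a prescribed small constant. In that case the scores $y_i^\top VQV^\top y_i$ have share at most $1/2$, exactly as before. Lemma 3 then maintains $\Gamma\preceq CI$.

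Seek a sum-of-squares pseudo-expectation $\tilde{\mathbb E}$ of large constant degree, in variables $u$ and $(w_i)_{i\in I_0}$, satisfying
$$\|u\|^2=1,\quad w_i^2=w_i,\quad\sum_iw_i\ge(1-\lambda-2\eta)n_0,\quad\frac1n\sum_iw_i(y_i^\top Vu)^2+\tau\|Vu\|^2\le c'.$$
If none exists, taking $w=\mathbf 1_{S_0}$ in (6) shows that $\Gamma\succeq(c'/C)I$.

Otherwise set $Q=\tilde{\mathbb E}uu^\top$ and $b=A^\top Vu$. The constraints and (2) give sum-of-squares proofs of
$$\|b\|^2\le C,\qquad\sum_{S_0}w_i\ge\beta n_0/2,\qquad\sum_{S_0}w_i(x_i^\top b)^2\le Cc'n.$$

Let $\zeta\sim\mathcal N(0,1)$. For any $\gamma>0$ there is a polynomial $q$ with $q(0)=1$ and $s\,\mathbb Eq(\sqrt s\,\zeta)^2\le\gamma$ for $0\le s\le C$. Indeed, $\sin(\Lambda z)/(\Lambda z)$ gives a value at most $C/\Lambda$. Its Taylor polynomials converge in mean square, uniformly in $s$, because the series is dominated by that of $e^{\Lambda\sqrt C|\zeta|}$.

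Choose $C'$ with $q(z)^2+C'z^2\ge1/2$ on $\mathbb R$. Both of these polynomial inequalities are univariate, so they have sum-of-squares proofs on their domains. Multiplying the second by $w_i$ and summing gives
$$\beta n_0/4\le\sum_{i\in I_0\text{ authentic}}q(x_i^\top b)^2+CC'c'n.$$

Multiply by $\|b\|^2$ and apply $\tilde{\mathbb E}$. Let $K'$ denote a constant that may depend on $q$. By Chebyshev's inequality, all empirical moments of these signals up to degree $2\deg q$ are within $n^{-1/4}$ of their means, except with probability $K'd^{K'}/\sqrt n$. The pseudo-moments of $b$ are bounded, since $\|b\|^2\le C$. Replacing the sum by its expectation, which is a polynomial in $\|b\|^2$, we obtain
$$\langle Q,\Gamma\rangle\le\tilde{\mathbb E}\|b\|^2+c'\le C(\gamma+C'c')+c'+K'd^{K'}n^{-1/4}.$$
Choose $\gamma$ small, and then $c'$. For large $K$, the last term is small whenever the stated failure probability is below one. ∎
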